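# The Central Condition and the Time It Takes to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central condition comes with a learning rate $\eta$ that governs how much data a proper learner needs. We ask whether $\eta$ also governs how much *time* it needs, and we answer this for homogeneous halfspaces with Gaussian features in $\mathbb R^d$. We give one algorithm that finds a halfspace with excess risk at most $\varepsilon$ for every distribution of the labels. If the $\eta$-central condition holds up to $\varepsilon$, it stops after $d^{O(1/\eta^2)}e^{\mathrm{poly}(1/\eta)}\,\tilde O(1/\varepsilon)$ operations, although it is not told $\eta$. For fixed $\eta$ this gives fast rates in polynomial time, even under misspecification. A statistical query lower bound shows that the exponent $1/\eta^2$ is optimal, also under the weaker conditions associated with intermediate rates. For well-specified models the optimal exponent drops to $\log(1/\eta)$, while under pointwise margin conditions it is known to be constant. Three assumptions with the same statistical rates thus have three different computational costs.

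**Keywords:** central condition, Bernstein condition, fast rates, halfspaces, statistical queries

## 1. Introduction

The distinction between the optimistic and the pessimistic case of learning goes back to Vapnik and Chervonenkis. For linear classifiers it has a statistical side and a computational side. In the optimistic case about $d/\varepsilon$ examples give excess risk $\varepsilon$, and linear programming finds the classifier. In the pessimistic case about $d/\varepsilon^2$ examples are needed. Even for Gaussian features, the best algorithms then take time $d^{O(1/\varepsilon^2)}$ (Kalai et al., 2008; Diakonikolas, Kane and Nelson, 2010), which is optimal among statistical query algorithms (Diakonikolas et al., 2021a).

On the statistical side, the territory between the two cases is well understood. Van Erven et al. (2015) showed that many conditions for fast rates are forms of one *central condition*. If it holds with learning rate $\eta$ and slack $\varepsilon$, then empirical risk minimization (ERM) reaches excess risk $O(\varepsilon)$ from about $d/(\eta\varepsilon)$ examples, whether or not the model contains the Bayes classifier. But ERM for halfspaces is NP-hard in general. The known polynomial-time alternatives that reach arbitrarily small excess risk assume much more, namely that the Bayes classifier is a halfspace and that the noise obeys a pointwise margin condition (Diakonikolas et al., 2020, 2021c; Zhang, Shen and Awasthi, 2020).

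This raises a question that does not seem to have been considered: *does the central condition by itself make learning computationally easier, and if so, by how much?* We show that it does. For halfspaces with Gaussian features, the learning rate determines the exponent of the dimension in the running time:

| Assumption | Exponent of $d$ | Source |
|---|---|---|
| Pointwise margin condition | $O(1)$ | known |
| Central condition, well-specified model | $\Theta(\log(1/\eta))$ | Theorems 4.1 and 5.1 |
| Central condition alone | $\Theta(1/\eta^2)$ | Theorems 3.1 and 5.1 |

The lower bounds are for statistical query algorithms. The upper bounds carry a further factor $e^{\mathrm{poly}(1/\eta)}$ that does not depend on $d$.

### 1.1 The Main Results and Their Interest

- We give a proper learning algorithm that is correct for all label distributions and whose cost adapts to the largest valid $\eta$ (Theorem 3.1). *Interest:* under the strong central condition alone, the best exponent we know of was the worst-case one, $1/\varepsilon^2$. Ours does not depend on $\varepsilon$. The same theorem covers worst-case agnostic learning and problems with small optimal risk. It also yields a proper $(1+\gamma)$-approximation scheme with exponent $O(1/\gamma^2)$ (Corollary 3.4).

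- For well-specified models we reduce the exponent to $O(\log(1/\eta))$ (Theorem 4.1). *Interest:* under the central condition, misspecification does not affect the statistical rate. Computationally, it increases the exponent exponentially.

- We prove matching lower bounds under the $v$-central condition, with $\eta=v(\varepsilon)$ (Theorem 5.1). They also apply to improper learners. *Interest:* under a Bernstein condition with exponent $\beta\in(0,1)$, the exponent of $d$ is $\Theta(\varepsilon^{-2(1-\beta)})$. The polynomial-time algorithms for Tsybakov noise therefore have no statistical query counterpart under the Bernstein condition, even for a well-specified model.

## 2. Setting and Overview

### 2.1 The Decision Problem

Let $X\sim\mathcal N(0,I_d)$ with $d\ge2$, let $Y\in\{-1,1\}$, and let $r(x)=\mathbf E[Y\mid X=x]$ be arbitrary. The model consists of the classifiers $f_w(x)=\operatorname{sign}(w\cdot x)$ for unit vectors $w$, and $\ell_w$ is their $0/1$-loss. We write $R$ for the risk, $R^*=\min_wR(w)$, $w^*$ for a minimizer, and $\mathcal E=R-R^*$. The model is *well-specified* if $r(x)\,(w^*\cdot x)\ge0$ for almost all $x$.

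The disagreement $D(w,w')=P(f_w\ne f_{w'})$ is the angle between $w$ and $w'$ divided by $\pi$. Hence
$$
\tfrac1\pi\|w-w'\|\le D(w,w')\le\tfrac12\|w-w'\|,\qquad |R(w)-R(w')|\le D(w,w').
$$
We write $\mathrm{Cap}(w_0,\theta)$ for the unit vectors within distance $\theta$ of $w_0$, $G$ for a standard normal variable and $\varphi$ for its density. The letters $c,C$ denote positive universal constants that may change from line to line. Time is counted in arithmetic operations, with $\mathrm{poly}(d)$ charged for a $d\times d$ eigendecomposition.

The following consequence of polar coordinates is used repeatedly.

**Fact 2.1.** Let $X_E$ be the projection of $X$ on a subspace $E$ containing $w$ and $w'$. The event $\{f_w\ne f_{w'}\}$ is independent of $\|X_E\|$, and on this event $|w\cdot X|\le\|w-w'\|\,\|X_E\|$. Moreover, $P(\|X_E\|\ge t)$ equals $e^{-t^2/2}$ if $\dim E=2$, and is at most $3e^{-t^2/4}$ if $\dim E\le3$.

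### 2.2 The Central Condition for Classification

**Definition 2.2** (van Erven et al., 2015). The *$\eta$-central condition holds up to $\varepsilon$* if there is a comparator $w^\circ$ such that
$$
\mathbf E\,e^{\eta(\ell_{w^\circ}-\ell_w)}\le e^{\eta\varepsilon}\qquad\text{for all }w .
$$
It is called *strong* if $\varepsilon=0$. For a nondecreasing function $v$, the *$v$-central condition* requires the $v(x)$-central condition up to $x$ for every $x\ge0$.

**Proposition 2.3.** Let $0<\eta\le1$.

(a) If the $\eta$-central condition holds up to $\varepsilon\le1$, then any $w,w'$ with excess risk at most $x$ satisfy $\|w-w'\|\le20(x+2\varepsilon)/\eta$.

(b) If $\eta D(w,w^*)\le\mathcal E(w)+\varepsilon$ for all $w$, then the $\eta$-central condition holds up to $\varepsilon$.

**Proof.** Put $D=D(w,w^\circ)$ and $\Delta=R(w)-R(w^\circ)$. The difference $\ell_{w^\circ}-\ell_w$ equals $\pm1$ with probabilities $(D\mp\Delta)/2$, so
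$$
\mathbf E\,e^{\eta(\ell_{w^\circ}-\ell_w)}=1+D(\cosh\eta-1)-\Delta\sinh\eta. \tag{1}
$$
In (a), this gives $x\ge\Delta\ge D\tanh(\eta/2)-2\varepsilon\ge\eta D/3-2\varepsilon$. Thus both $w$ and $w'$ lie within $3\pi(x+2\varepsilon)/\eta$ of $w^\circ$. In (b), take $w^\circ=w^*$. Then (1) is at most $1+\eta^2D-\eta\Delta\le1+\eta\varepsilon$. ∎

Identity (1) also suggests why the condition might help an algorithm. The strong condition says that every competitor introduces at least $e^\eta$ times as many errors as it corrects. Equivalently, $w^\circ$ remains optimal whenever the distribution of $(X,Y)$ is reweighted by a function with values in $[1,e^\eta]$. Apart from the treatment of ties, this is *stability* in the sense of Bilu and Linial (2012).

**Example 2.4 (Sources of the Condition).** By Proposition 2.3(b), the $\eta$-central condition holds up to $\varepsilon\le1$ in each of the following cases.

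1. *No assumptions:* $\eta=\varepsilon$.
2. *Small optimal risk:* $\eta=\min\{1,\varepsilon/(2R^*)\}$, because $D(w,w^*)\le\mathcal E(w)+2R^*$.
3. *Massart noise,* meaning $rf_{w^*}\ge h$ everywhere: $\eta=h$.
4. *The $(\beta,B)$-Bernstein condition* $D(w,w^*)\le B\,\mathcal E(w)^\beta$ with $B\ge1$: $\eta=\varepsilon^{1-\beta}/B$.
5. *A misspecified example:* $Y=f_{w^*}(X)$, except that the labels are arbitrary on $\{|e\cdot x|\ge4\}$ for some unit vector $e$. Fact 2.1 gives $\mathcal E(w)\ge0.8\,D(w,w^*)$, so we may take $\eta=0.8$.

### 2.3 Relation to Earlier Work and Plan of the Paper

*Section 3: general models.* We look at a shrinking band around the current decision boundary. This idea is due to Balcan, Broder and Zhang (2007), who handled a Bernstein-type condition by minimizing the $0/1$-loss inside the band. Efficient versions were found for constant-factor approximation (Awasthi, Balcan and Long, 2017) and for Massart noise (Awasthi et al., 2016).

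The closest precursors are the approximation scheme of Daniely (2015), which is improper with exponent $\gamma^{-2}\,\mathrm{polylog}(1/\gamma)$, and the proper scheme of Diakonikolas et al. (2021b), with exponent $\mathrm{poly}(1/\gamma)$. From the latter we take the idea of extracting a small subspace from low-degree Hermite moments. Our smoothing of the sign function follows Diakonikolas, Kane and Nelson (2010).

We add a uniform description of the local risk, and a test based on it that decides whether the band may safely be shrunk. The test makes correctness independent of the noise assumption, a goal pursued for Massart noise by Goel et al. (2025). We claim no improvement at the endpoint $\eta=\varepsilon$, where Tikhonov and Vasilyan (2026) have a proper learner with exponent $\tilde O(1/\varepsilon^2)$.

*Section 4: well-specified models.* Without any margin assumption, Diakonikolas et al. (2022) found the exponent $\Theta(\log(1/\varepsilon))$, using polynomials that share the sign of the Bayes classifier. We show that the central condition replaces $\varepsilon$ by $\eta$. A hyperbolic sine takes the place of their polynomials.

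*Section 5: lower bounds.* We hide a direction by matching moments, as in Diakonikolas, Kane and Stewart (2017). In the well-specified case we use a remote threshold, as in Diakonikolas et al. (2022). The new difficulty is that the hard distributions must satisfy the central condition against every competitor and at every scale.

## 3. The Central Condition Implies Fast Algorithms

For $\varepsilon,\delta\in(0,1)$, put $\Lambda=\log(\log(20/\varepsilon)/\delta)$.

**Theorem 3.1.** There is an algorithm with inputs $\varepsilon$ and $\delta$ such that, for every $r$, the following both hold with probability at least $1-\delta$.

(a) It returns a unit vector $\hat w$ with $\mathcal E(\hat w)\le\varepsilon$.

(b) If the $\eta$-central condition holds up to $\varepsilon$ for some $\eta\in(0,1]$, then it uses at most
$$
n=d^{\,C/\eta^2}\,\Lambda/\varepsilon
$$
examples and $n\exp((2/\eta)^C)$ operations.

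We prepare the proof in Sections 3.1 and 3.2.

### 3.1 Moments Near the Decision Boundary

We recall the Hermite expansion. A function $g$ that is square integrable under a standard normal vector $Z$ has symmetric coefficient tensors $g^{[j]}$ of orders $j\ge0$, and
$$
\mathbf E[g(Z)g'(Z)]=\sum_j\langle g^{[j]},g'^{[j]}\rangle .
$$
Each entry of $g^{[j]}$ has the form $\mathbf E[g(Z)H(Z)]$ for an explicit polynomial $H$ of degree $j$ with $\mathbf EH^2\le1$. For the smooth functions used below, $g^{[j]}=\mathbf E[\nabla^jg(Z)]/\sqrt{j!}$. Since $j!\ge(j/e)^j$, we also have
$$
\sum_{j>k}x^{2j}/j!\le2^{-k}\qquad\text{if }k\ge2ex^2. \tag{2}
$$

Fix a unit vector $w_0$, a radius $\theta\in(0,2]$ and a resolution $h\in\{\frac12,\frac14,\dots\}$. Write $X=X_0w_0+Z$ with $Z\perp w_0$. Cut the band $|X_0|<\theta/h$ into the $2h^{-2}$ slabs
$$
I_i=\{ih\le X_0/\theta<(i+1)h\},\qquad -h^{-2}\le i<h^{-2},
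$$
and define
$$
r_i(z)=\theta^{-1}\,\mathbf E[Y\mathbf 1_{I_i}\mid Z=z].
$$
Because $X_0$ and $Z$ are independent, $|r_i|\le h/2$.

**Lemma 3.2.** Let $k\ge1$ be an integer and let $0<\lambda\le1$. With $d^{Ck}(h\lambda)^{-C}\theta^{-1}\log(2/\delta)$ examples and operations, one can compute a subspace $V\subseteq w_0^\perp$ that has the following properties with probability at least $1-\delta$. Its dimension is at most $4/\lambda^2$, and
$$
\big|\langle r_i^{[j]},\mu^{\otimes j}-\mu'^{\otimes j}\rangle\big|\le4\lambda j\rho^j \tag{3}
$$
for all $i$, all $1\le j\le k$, and all $\mu,\mu'\in w_0^\perp$ of norm at most $\rho$ with $\mu-\mu'\perp V$.

**Proof.** Let $M$ be the linear map that sends $b\in w_0^\perp$ to the list of contractions $r_i^{[j]}(b,\cdot)$, over all $i$ and $1\le j\le k$. Then $\|M\|_F^2\le\sum_i\mathbf Er_i^2\le1$.

The matrix $M$ has at most $2h^{-2}kd^k$ entries. Each is the mean of a variable $\theta^{-1}Y\mathbf 1_{I_i}H(Z)$ with second moment at most $1/\theta$. Entrywise median-of-means estimates therefore give $\|\hat M-M\|_F\le\lambda$ within the stated budget.

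Let $V$ be spanned by the right singular vectors of $\hat M$ with singular value above $\lambda$. Then $\dim V\le4/\lambda^2$, and $\|Mb\|\le2\lambda\|b\|$ for $b\perp V$. Now replace $\mu$ by $\mu'$ one tensor factor at a time. By symmetry of $r_i^{[j]}$, each of the $j$ replacements costs at most $\rho^{j-1}\|M(\mu-\mu')\|\le4\lambda\rho^j$. ∎

From now on, $U$ denotes the span of $w_0$ and $V$.

### 3.2 Locally, the Risk Depends on Few Directions

In the next lemma the error is proportional to $\theta$, while the degree $k$ does not depend on $\theta$. No assumption on $r$ is made.

**Lemma 3.3.** Let $k=\lceil C/h^2\rceil$ for a large enough $C$, let $\lambda=h^3/(8k^2)$, and suppose that (3) holds. If $w,w'\in\mathrm{Cap}(w_0,\theta)$ have the same projection on $U$, then $|R(w)-R(w')|\le5h\theta$.

**Proof.** *Smoothing.* Let $T$ have density $J(t)\propto(\sin(t/4)/t)^4$. The Fourier transform of $J$ is supported in $[-1,1]$, so $J$ and all its derivatives are bounded by $1/\pi$. Put $\omega=2\,\mathbf E|T|/h$ and $S(t)=\mathbf E\operatorname{sign}(t-T/\omega)$. Then $S$ increases from $-1$ to $1$, and
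$$
\int|S-\operatorname{sign}|\le h,\qquad \|S^{(j)}\|_\infty\le\omega^j\quad(j\ge0).
$$

*Passing to the slabs.* Write $w=aw_0+u$ with $u\perp w_0$, so that $\|u\|\le\theta$. Define
$$
F(w)=\theta^{-1}\mathbf E[Yf_w(X)],\qquad
F_1(w)=\sum_i\mathbf E\big[r_i(Z)\,S(aih+u\cdot Z/\theta)\big].
$$
We pass from $F$ to $F_1$ in three steps.

1. Outside the band, replace $f_w$ by $f_{w_0}$. By Fact 2.1 this costs at most $2\theta^{-1}D(w,w_0)e^{-1/(2h^2)}\le h$.
2. Inside the band, replace $f_w(X)$ by $S(w\cdot X/\theta)$. The density of $w\cdot X/\theta$ is at most $\theta/2$, so this costs at most $h$.
3. On $I_i$, replace $X_0/\theta$ by $ih$. This costs at most $\frac12\int(S(t+h)-S(t-h))\,dt=2h$.

Thus $F-F_1$ stays within $4h$ of a constant on $\mathrm{Cap}(w_0,\theta)$.

*Comparing $w$ and $w'$.* We have $w'=aw_0+u'$ with $\|u'\|=\|u\|$ and $u-u'\perp V$. We may assume $u\ne0$, since otherwise $w=w'$. Put $\mu=u/\|u\|$ and $\mu'=u'/\|u\|$. Let $g_{ij}$ be the Hermite coefficients of $t\mapsto S(aih+\|u\|t/\theta)$. They satisfy $|g_{ij}|\le\min\{1,\omega^j/\sqrt{j!}\}$, and
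$$
F_1(w)-F_1(w')=\sum_i\sum_{j\ge1}g_{ij}\,\langle r_i^{[j]},\mu^{\otimes j}-\mu'^{\otimes j}\rangle .
$$
By (3), the terms with $j\le k$ contribute at most $2h^{-2}\cdot4\lambda k^2=h$. By Cauchy–Schwarz and (2), the others contribute at most $2h^{-2}\cdot h\,2^{-k/2}\le h$. Hence $|F(w)-F(w')|\le10h$. The claim follows because $R=(1-\theta F)/2$. ∎

### 3.3 The Algorithm

We use two standard tools. First, let $U'\ni w_0$ be a subspace of dimension $m$, and let $\rho'\le\min\{\rho,1\}$. By a *$\rho'$-net* of $\mathrm{Cap}(w_0,\rho)\cap U'$ we mean a subset of $\mathrm{Cap}(w_0,2\rho)\cap U'$ that comes within $\rho'$ of each of its points. Normalizing the points of a cubic grid produces such a net of size $(C\sqrt m\,\rho/\rho')^m$.

Second, let $N\subseteq\mathrm{Cap}(w_0,8\theta)$ be finite. Each $\ell_w-\ell_{w_0}$ with $w\in N$ has variance at most $4\theta$. By Bernstein's inequality, the empirical risk $\hat R$ on $Ch^{-2}\theta^{-1}\log(2|N|/\delta)$ fresh examples satisfies, with probability at least $1-\delta$,
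$$
\big|\hat R(w)-\hat R(w')-R(w)+R(w')\big|\le2h\theta\qquad\text{for all }w,w'\in N. \tag{4}
$$

The algorithm starts with an arbitrary $w_0$, with $\theta=2$ and with $h=1/8$. It repeats the following round, each time on fresh data.

1. Compute $U$ with the parameters of Lemma 3.3. Let $U'$ be the span of $U$ and one unit vector $b\perp U$. If $U=\mathbb R^d$, take $b=0$.
2. Build an $h\theta$-net $N$ of $\mathrm{Cap}(w_0,\theta)\cap U'$ and compute $\hat R$ as in (4). Let $\hat w$ minimize $\hat R$ over $N$, and put
$$
N^*=\{w\in N:\hat R(w)\le\hat R(\hat w)+8h\theta\}.
$$
3. If $16h\theta\le\varepsilon$, return $\hat w$.
4. If $N^*\subseteq\mathrm{Cap}(\hat w,\theta/8)$, replace $(w_0,\theta)$ by $(\hat w,\theta/2)$. Otherwise replace $h$ by $h/2$.

Every round halves the accuracy parameter $h\theta$. Halving $\theta$ merely doubles the cost, whereas halving $h$ quadruples the exponent of $d$. The central condition limits how often the expensive alternative is taken.

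**Proof of Theorem 3.1.** There are $K=\lceil\log_2(4/\varepsilon)\rceil+1$ rounds. We run each estimate with confidence parameter $\delta/(2K)$ and work on the event that all of them succeed.

*Correctness.* Fix a minimizer $w^*$. We show by induction that $w^*\in\mathrm{Cap}(w_0,\theta)$ in every round. This is trivial in the first round.

Write $w^*=p+q$ with $p\in U$ and $q\perp U$, and put $w_\pm=p\pm\|q\|b$. Both vectors lie in $\mathrm{Cap}(w_0,\theta)\cap U'$, and Lemma 3.3 gives $\mathcal E(w_\pm)\le5h\theta$. Their nearest net points $w'_\pm$ therefore satisfy $\mathcal E(w'_\pm)\le6h\theta$. By (4), both belong to $N^*$, and
$$
\mathcal E(w)\le16h\theta\qquad\text{for all }w\in N^*. \tag{5}
$$

If the test in step 4 fails, the cap does not change. If it succeeds, then $\|w_\pm-\hat w\|\le\theta/8+h\theta\le\theta/4$. Since $p=(w_++w_-)/2$ and $\|q\|=\|w_+-w_-\|/2$, it follows that $\|p-\hat w\|\le\theta/4$ and $\|q\|\le\theta/4$. So $\|w^*-\hat w\|\le\theta/2$, which completes the induction. Part (a) now follows from (5) in the last round.

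*Cost.* Suppose that the $\eta$-central condition holds up to $\varepsilon$. Whenever step 4 is reached, $\varepsilon<16h\theta$. By (5) and Proposition 2.3(a), the diameter of $N^*$ is then at most $960h\theta/\eta$. The test therefore succeeds whenever $h\le\eta/7680$, and so $h\ge\eta/15360$ throughout.

Consequently $k\le C/\eta^2$ and $\log|N|\le(2/\eta)^C$ in every round. A round uses at most $d^{C/\eta^2}\Lambda/\theta$ examples. Since $h\le1/8$ and $h\theta$ is halved each time, ending above $\varepsilon/32$, the sum of $1/\theta$ over all rounds is at most $8/\varepsilon$. This gives (b). ∎

**Corollary 3.4 (Proper Approximation Scheme).** For every $r$ and every $\gamma\in(0,1]$, a unit vector with $R(\hat w)\le(1+\gamma)R^*+\varepsilon$ can be found with probability at least $1-\delta$, at the cost stated in Theorem 3.1(b) with $\gamma$ in place of $\eta$.

**Proof.** Let the algorithm also return $\hat w$ if the test fails while $h\le\gamma/2000$. In that case some $w\in N^*$ satisfies
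$$
\theta/8<\|w-\hat w\|\le\pi\big(R(w)+R(\hat w)\big)\le2\pi(R^*+16h\theta).
$$
Hence $\theta\le85R^*$, and (5) gives $\mathcal E(\hat w)\le\gamma R^*$. ∎

## 4. Well-Specified Models

If the model contains the Bayes classifier, moments of much lower degree suffice. The algorithm of this section is given $\eta$ as an input.

**Theorem 4.1.** Suppose that the model is well-specified and that the $\eta$-central condition holds up to $\varepsilon$, where $0<\eta\le1$. Then a unit vector with $\mathcal E(\hat w)\le\varepsilon$ can be found with probability at least $1-\delta$, using
$$
n=d^{\,C\log(2/\eta)}\,\Lambda/\varepsilon
$$
examples and $n\exp((2/\eta)^C)$ operations.

The proof rests on the following counterpart of Lemma 3.3.

**Lemma 4.2.** For every $\gamma\in(0,\frac12]$ there are $h,\lambda\ge\gamma^C$ and $k\le C\log(1/\gamma)$ with the following property. Suppose that the model is well-specified, that $w^*\in\mathrm{Cap}(w_0,\theta)$, that $\mathcal E(w_0)>\gamma\theta$, and that (3) holds. Then $w^*$ lies within $\theta/8$ of $U$.

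**Proof.** Write $w^*=aw_0+\theta u$ with $u\perp w_0$ and $\|u\|\le1$. Put $\xi=w^*\cdot X/\theta$ and $L=\lceil\sqrt{2\log(2/\gamma)}\rceil$.

*Some slab carries signal.* Well-specification gives $\mathcal E(w_0)=\mathbf E[|r|\mathbf 1\{f_{w_0}\ne f_{w^*}\}]$. By Fact 2.1, the event $\{|X_0|\ge L\theta\}$ contributes at most $\gamma\theta/4$ to this expectation. The event $\{|\xi|<\gamma/4\}$ has probability at most $\gamma\theta/4$. Since $r\sinh\xi\ge|r|\,|\xi|$, we get
$$
\theta^{-1}\mathbf E\big[Y\sinh(\xi)\,\mathbf 1\{|X_0|<L\theta\}\big]\ge\gamma^2/8 .
$$
Let $h$ be the largest power of two with $4Le^Lh\le\gamma^2/16$. The band $|X_0|<L\theta$ consists of $2L/h$ slabs. Replacing $\xi$ by $aih+u\cdot Z$ on each slab $I_i$ changes the left side by at most $Lh\,\mathbf Ee^{L+|G|}\le4Le^Lh$. Hence one of these slabs satisfies, with $s=aih$,
$$
\mathbf E[r_i(Z)\sinh(s+u\cdot Z)]\ge\gamma^2h/(32L).
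$$
Put $\bar r(\mu)=\mathbf E\,r_i(Z+\mu)$. The left side equals $\frac12e^{\|u\|^2/2}\big(e^s\bar r(u)-e^{-s}\bar r(-u)\big)$, and $|s|\le L$. So for some sign $\sigma$,
$$
\sigma\bar r(\sigma u)\ge\zeta:=\frac{\gamma^2h}{32Le^{L+1}}\ge\gamma^C. \tag{6}
$$

*A shift orthogonal to $V$ removes the signal.* Let $q$ be the component of $u$ orthogonal to $V$, and suppose for a contradiction that $\|q\|>1/8$. Put
$$
t=8\big(1+L+\sqrt{2\log(4/\zeta)}\big),\qquad \mu=\sigma u,\qquad\mu'=\sigma(u-tq/\|q\|).
$$
By well-specification, $\sigma r_i(z)\le0$ whenever $\sigma u\cdot z<-L$. Since $\sigma u\cdot\mu'\le1-t/8$, this gives
$$
\sigma\bar r(\mu')\le P(G\ge t/8-1-L)\le\zeta/4. \tag{7}
$$

*Such a shift has little effect.* We have $\bar r(\mu)=\sum_j\langle r_i^{[j]},\mu^{\otimes j}\rangle/\sqrt{j!}$. The vectors $\mu,\mu'$ have norm at most $t+1$, and $\mu-\mu'\perp V$. For $k\ge2e(t+1)^2$, inequalities (2) and (3) therefore give
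$$
|\bar r(\mu)-\bar r(\mu')|\le4\lambda k^2e^{(t+1)^2/2}+2^{-k/2}.
$$
As $t^2\le C\log(1/\gamma)$, we can choose $k$ and then $\lambda$ within the stated bounds so that each term is at most $\zeta/4$. This contradicts (6) and (7). Hence the distance $\theta\|q\|$ from $w^*$ to $U$ is at most $\theta/8$. ∎

**Proof of Theorem 4.1.** Let $\gamma=2^{-m}$ be the largest power of two not exceeding $\eta/360$. We again maintain $w^*\in\mathrm{Cap}(w_0,\theta)$, starting from $\theta=2$.

In each round we build lists $N_0\subseteq\dots\subseteq N_m$, with $N_0=\{w_0\}$. Put $\theta_l=2^{-l}\theta$. For every $w\in N_l$, compute the subspace $U$ of Lemma 4.2 with center $w$ and radius $\theta_l$. Then add a $(\theta_l/4)$-net of $\mathrm{Cap}(w,2\theta_l)\cap U$ to the list. The result is $N_{l+1}$. All lists lie in $\mathrm{Cap}(w_0,8\theta)$ and have size at most $\exp(\gamma^{-C})$. By a union bound, one fresh sample per level serves all centers at that level, at the price of a factor $\gamma^{-C}$ in its size.

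We claim that $N_l$ contains a vector that has excess risk at most $\gamma\theta$ or lies within $\theta_l$ of $w^*$. The first alternative persists once it holds. Otherwise Lemma 4.2 applies to a center $w$ within $\theta_l$ of $w^*$. The normalized projection of $w^*$ on $U$ is then within $\theta_l/4$ of $w^*$, and so lies in $\mathrm{Cap}(w,2\theta_l)$. Some net point is therefore within $\theta_{l+1}$ of $w^*$. This proves the claim by induction.

In either case $N_m$ contains a vector with excess risk at most $\gamma\theta$. By (4) with $h=\gamma$, the empirical risk minimizer $\hat w$ over $N_m$ has $\mathcal E(\hat w)\le3\gamma\theta$. If $3\gamma\theta\le\varepsilon$, we return it. Otherwise Proposition 2.3(a) gives $\|\hat w-w^*\|\le180\gamma\theta/\eta\le\theta/2$, and we continue with $(\hat w,\theta/2)$.

There are $O(\log(2/\varepsilon))$ rounds, and each uses at most $d^{C\log(1/\gamma)}\Lambda/\theta$ examples. Summing over the rounds proves the theorem. ∎

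## 5. The Exponents Cannot Be Improved

A *statistical query algorithm* with tolerance $\tau$ (Kearns, 1998) adaptively chooses functions $\psi(x,y)\in[-1,1]$. For each it receives an arbitrary number within $\tau$ of $\mathbf E\psi(X,Y)$. It may be randomized, and it may return any measurable classifier.

**Theorem 5.1.** There is a universal $\eta_0>0$, and for every $\alpha\in[0,1)$ a constant $c_\alpha>0$, for which the following holds. Let $v:[0,\infty)\to[0,\eta_0]$ be nondecreasing and positive on $(0,\infty)$, with $v(x)/x^\alpha$ nonincreasing. Suppose that $\eta=v(\varepsilon)$ satisfies $0<\varepsilon\le\eta\le c_\alpha$, and that $d\ge\eta^{-4}$. Consider an algorithm that makes $Q$ queries of tolerance $\tau$.

(a) If it achieves excess risk at most $\varepsilon$ with probability at least $2/3$ whenever the $v$-central condition holds, then
$$
Q/\tau^2\ge d^{\,c_\alpha/\eta^2}.
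$$

(b) If it is only required to do so when the model is also well-specified, then
$$
Q/\tau^2\ge d^{\,c_\alpha\log(1/\eta)}.
$$

**Example 5.2 (Example 2.4, Continued).** Constant $v$ gives the strong central condition. For $\beta\in(0,1)$ and $B\ge1/\eta_0$, take $v(x)=\min\{x,1\}^{1-\beta}/B$. By (8) below, the hard distributions then satisfy the $(\beta,B)$-Bernstein condition itself. For small $\varepsilon$, the optimal exponent of $d$ under that condition is thus of order $B^2\varepsilon^{-2(1-\beta)}$, with constants that depend on $\beta$.

The hard distributions are supplied by the next lemma, which is proved in Appendix A. For a unit vector $u\perp e_1$, let $w_u$ be the normalization of $e_1+\theta u$. Norms of functions are taken in Gaussian $L^2$.

**Lemma 5.3.** There are universal constants $c_0,c_1\in(0,\frac12]$ and $A\ge1$ with the following property. Let $d\ge3$, $k\ge2$ and $0<\theta\le1$, and let either $\kappa=c_1/\sqrt k$ or $\kappa=c_1^k$. Then there are regression functions $r_0(x_1)$ and $r_u(x)=r_0(x_1)+g(x_1,u\cdot x)$, with values in $[-1,1]$, such that:

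(i) $x_1r_0(x_1)\ge0$, each $g(x_1,\cdot)$ is orthogonal to all polynomials of degree less than $k$, and $\mathbf E\|g(X_1,\cdot)\|\le\theta$.

(ii) Under $r_u$, every $w\ne w_u$ satisfies
$$
\Delta\ge\kappa\min\{D,\theta\}\qquad\text{and}\qquad\Delta\ge c_0D\,\kappa^{A\theta^2/D^2},
$$
where $D=D(w,w_u)$ and $\Delta=R(w)-R(w_u)$.

(iii) If $\kappa=c_1^k$, the model is well-specified under every $r_u$.

**Proof of Theorem 5.1.** We use $\kappa=c_1/\sqrt k$ for (a) and $\kappa=c_1^k$ for (b). Let $k$ be the largest integer with $\kappa\ge C_\alpha\eta$ and $C_1k\le\eta^{-2}$, where the large constants $C_\alpha\ge8$ and $C_1$ are chosen below. If $c_\alpha$ is small enough, then $k\ge2$ and $k/4$ is at least the claimed exponent. Put $\theta=8\varepsilon/\kappa\le1$.

*The $v$-central condition holds.* By (ii), $w_u$ is the risk minimizer. We claim that
$$
D\le\Delta/v(\Delta)\qquad\text{for all }w\ne w_u. \tag{8}
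$$
The function $x/v(x)$ is nondecreasing. It is at least $\min\{x,\varepsilon\}/\eta$, and for $x\ge\varepsilon$ it is at least $(\varepsilon/\eta)(x/\varepsilon)^{1-\alpha}$. Put $y=D/\theta$ and distinguish three cases.

- If $y^2\le2A$, the first bound in (ii) gives $\min\{\Delta,\varepsilon\}\ge\kappa D/(8\sqrt{2A})$. This proves (8) once $C_\alpha\ge8\sqrt{2A}$.
- If $y^2\ge A\log(1/\kappa)$, the second bound gives $\Delta\ge c_0D/e$. This proves (8) with $\eta_0=c_0/e$.
- In the remaining case, $\Delta\ge\varepsilon$ and $\Delta\ge c_0\theta\sqrt\kappa$. Hence
$$
\Delta/v(\Delta)\ge\tfrac18C_\alpha c_0\,\theta\,\kappa^{-(1-\alpha)/2}.
$$
For large $C_\alpha$ this exceeds $\theta\sqrt{A\log(1/\kappa)}\ge D$, uniformly in $\kappa$.

By (8) and the monotonicity of $v(x)$ and $x/v(x)$, we have $v(x)D\le\max\{\Delta,x\}$ for every $x\ge0$. Proposition 2.3(b) now gives the $v$-central condition.

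*The direction $u$ is hidden.* Let $u,u'$ be independent uniform unit vectors in $e_1^\perp$, and write $g_u=r_u-r_0$. Then
$$
\mathbf E(u\cdot u')^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{d-1+2i}\le\nu^2,\qquad\text{where }\nu=(2k/d)^{k/2}.
$$
First fix $x_1$. By (i) and the Hermite expansion, $|\langle g_u,g_{u'}\rangle|\le|u\cdot u'|^k\|g(x_1,\cdot)\|^2$. The operator $\mathbf E_u[g_u\otimes g_u]$ therefore has Hilbert–Schmidt norm, and hence operator norm, at most $\nu\|g(x_1,\cdot)\|^2$. Integrating over $x_1$ with Minkowski's inequality gives
$$
\mathbf E_u\langle f,g_u\rangle^2\le\theta^2\nu\qquad\text{for every }f:\mathbb R^d\to[-1,1]. \tag{9}
$$

Run the algorithm with the exact answers under $r_0$. Its queries and its output $\hat f$ then do not depend on $u$. The expectations of a query $\psi$ under $r_u$ and $r_0$ differ by $\langle\frac12(\psi(\cdot,1)-\psi(\cdot,-1)),g_u\rangle$. By (9), all answers are thus also valid under $r_u$, except with probability at most $Q\nu/\tau^2$.

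Under $r_u$, the classifier $f_{e_1}$ has excess risk at least $\kappa\theta/4=2\varepsilon$, because $D(e_1,w_u)\ge\theta/4$. It is Bayes optimal under $r_0$, and $\langle f_{e_1},g_u\rangle=0$. Hence, under $r_u$,
$$
\mathcal E(\hat f)\ge2\varepsilon-\tfrac12\langle\hat f,g_u\rangle .
$$
By (9), the probability that $\mathcal E(\hat f)\le\varepsilon$ is at most $\theta^2\nu/(2\varepsilon)^2=16\nu/\kappa^2$.

Consider the oracle that gives the answer for $r_0$ whenever that answer is valid. Averaging the algorithm's success probability over $u$ yields
$$
2/3\le Q\nu/\tau^2+16\nu/\kappa^2 .
$$
Since $d\ge(C_1k)^2$, we have $\nu\le(2/C_1)^{k/2}d^{-k/4}$. Also $\kappa\ge c_1^k$ in both cases. For large $C_1$ it follows that $16\nu/\kappa^2\le1/3$ and $\nu\le d^{-k/4}/3$. Hence $Q/\tau^2\ge d^{k/4}$. ∎

## 6. Discussion and Open Problems

The function $v$ was introduced to describe rates of convergence. For Gaussian halfspaces it also describes computation: the sample size needed by ERM scales with $1/(\varepsilon v(\varepsilon))$, and the exponent of the dimension in the running time scales with $1/v(\varepsilon)^2$. The upper bounds extend to every rotation-invariant feature distribution without an atom at the origin, because one can replace $\|X\|$ by an independent Gaussian radius. Several questions remain.

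First, we have determined the exponent of $d$, but not the whole running time. The search over a net costs $e^{\mathrm{poly}(1/\eta)}$, and this factor dominates when $d$ is only polynomial in $1/\eta$. We do not know whether it can be removed.

Second, our proofs use the Gaussian distribution and halfspaces through the origin. Some restrictions are necessary. Under Massart noise, statistical query algorithms already need superpolynomial resources for arbitrary feature distributions (Chen et al., 2020) and for strongly biased halfspaces (Diakonikolas et al., 2022). It is open whether the strong central condition gives polynomial time for all isotropic log-concave features.

Finally, the central condition is defined for every loss, whereas the exponent $1/\eta^2$ reflects the jump of the sign function. It would be interesting to find the corresponding exponents for nonconvex regression models, and to learn which property of the loss determines them.

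## Appendix A. Proof of Lemma 5.3

Throughout, $W=\{f_w\ne f_{w_u}\}$ and $D=P(W)>0$. We write $s=x_1/\theta$ and $t=u\cdot x$, so that $f_{w_u}=\operatorname{sign}(s+t)$. Recall that $\Delta=\frac12\mathbf E[r_u(f_{w_u}-f_w)]$.

### A.1 Where Two Halfspaces Disagree

**Lemma A.1.** For $0<\theta\le1$ and $L\ge1$:

(a) $P(W,\ |X_1|\le\theta)\ge c\min\{D,\theta\}$.

(b) $P(W,\ |X_1|\ge L\theta)\ge cD\exp(-CL^2\min\{1,\theta^2/D^2\})$.

(c) $P(W,\ |X_1|\ge L\theta,\ f_{w_u}\ne f_{e_1})\le3e^{-L^2/4}\min\{D,\theta\}$.

**Proof.** Let $w(z)$, $0\le z\le\pi D$, be a shortest arc from $w_u$ to $w$, traversed at unit speed. Up to a null set, $W$ is the event that $w(z)\cdot X=0$ for some $z$. This $z$ is unique, and given $W$ it is uniformly distributed.

Condition on the polar angle of $X$ in the plane of the arc, which determines $z$. The radius $\varrho$ in that plane still has the $\chi_2$ distribution, and the component of $X$ outside the plane is still standard normal. Hence $X_1=a\varrho+bG$ with $G$ independent of $\varrho$, where
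$$
a^2+b^2=\sigma_z^2,\qquad\sigma_z=\sin\angle(e_1,w(z)).
$$
For $y>0$ it follows that
$$
P(|X_1|\le y\mid z)\ge P(\chi_3\le y/\sigma_z),
$$
$$
P(|X_1|\ge y\mid z)\ge P(\varrho\ge y/\sigma_z)\,P(G\ge y/\sigma_z)\ge ce^{-2y^2/\sigma_z^2}.
$$
Put $\vartheta=\arctan\theta$, so that $\pi\theta/4\le\vartheta\le\min\{\theta,\pi/4\}$. The angle between $e_1$ and $w(z)$ lies in $[\,|z-\vartheta|,\ z+\vartheta\,]$.

For (a), restrict to $z\le\min\{\pi D,\vartheta\}$, where $\sigma_z\le2\theta$.

For (b), restrict to $z\le\pi D/16$ if $\pi D\le8\vartheta$, and to $\pi D/4\le z\le\pi D/2$ otherwise. In both cases we keep at least one sixteenth of the arc, and on that part $\sigma_z\ge c\max\{D,\theta\}$.

For (c), note that the event implies $|u\cdot X|\ge L$. Apply Fact 2.1 in a three-dimensional space containing $e_1$, $u$ and $w$. Applying it to $W$ gives the factor $D$. Applying it to $\{f_{w_u}\ne f_{e_1}\}$ gives a factor of at most $\theta$. ∎

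### A.2 The Case $\kappa=c_1/\sqrt k$

We construct a narrow spike whose derivative has no moments of degree less than $k$.

*A reproducing kernel.* Let $H_j$ be the orthonormal Hermite polynomials. Mehler's formula states that
$$
\sum_j\rho^jH_j(t)^2=(1-\rho^2)^{-1/2}e^{\rho t^2/(1+\rho)}\qquad(0\le\rho<1).
$$
With $\rho=1-1/k$ it gives $\sum_{j<k}H_j(t)^2\le e\sqrt k\,e^{t^2/2}$. Define
$$
K(t)=2\varphi(2t)\sum_{j<k}H_j(0)H_j(2t).
$$
Then $\int Kp=p(0)$ for every polynomial $p$ of degree less than $k$. By Cauchy–Schwarz, $|K(t)|\le3\sqrt k\,e^{-t^2}$.

*The spike.* Put $a=1/(24\sqrt k)$ and $T(t)=(a-|t|)_+$, and define
$$
\Psi=T*K-T,\qquad m=\Psi'.
$$
Convolution with $K$ preserves moments of degree less than $k$, so $\int mp=0$ for all such polynomials $p$. Since $\int T=a^2$ and $\int|T'|=2a$, we have
$$
|T*K|\le a/8,\qquad|(T'*K)(t)|\le\tfrac14e^{-(|t|-1)_+^2}.
$$
Hence, for all $z\in[-\infty,\infty]$,
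$$
\Psi(z)-\Psi(0)\ge\tfrac34\min\{|z|,a\},\qquad-\Psi(z)-\Psi(0)\ge\tfrac34a. \tag{10}
$$
Moreover, for $|s|\le1$ we have $|m(t+s)|\le2e^{-(|t|-2)_+^2}\le\varphi(t)/c_2$, with a universal $c_2>0$.

*The distributions.* With $L>1$ chosen below, put
$$
r_0=\operatorname{sign}(s)\,\mathbf 1\{|s|\ge L\},\qquad
g=c_2\,\frac{m(t+s)}{\varphi(t)}\,\mathbf 1\{|s|\le1\}.
$$
These functions are bounded by $1$ and have disjoint supports, so $|r_u|\le1$. Property (i) follows from the vanishing moments of $m$ and from $P(|X_1|\le\theta)\le\theta$.

For (ii), condition on the component of $X$ orthogonal to $u$, and suppose that $|s|\le1$. As a function of $t$, the competitor has the form $\pm\operatorname{sign}(t+s-z)$ for some $z\in[-\infty,\infty]$. Its conditional contribution to $\Delta$ is $c_2(\pm\Psi(z)-\Psi(0))$. With the plus sign, the conditional probability of $W$ is at most $\min\{|z|,1\}$. For either sign, (10) therefore shows that the contribution is at least $\frac34c_2a$ times the conditional probability of $W$.

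Adding the contribution of the region $|s|\ge L$ gives
$$
\Delta\ge\frac c{\sqrt k}P(W,|X_1|\le\theta)+P(W,|X_1|\ge L\theta)-2P(W,|X_1|\ge L\theta,f_{w_u}\ne f_{e_1}).
$$
Take $L^2=C\log k$ with $C$ large. By Lemma A.1(a) and (c), the subtracted term is then at most half of the first. Thus
$$
\Delta\ge\frac c{\sqrt k}\min\{D,\theta\}+cD\exp(-CL^2\theta^2/D^2).
$$
Since $L^2\le C\log(1/\kappa)$, this proves (ii).

### A.3 The Case $\kappa=c_1^k$

Let $L=C\sqrt k$ with $C$ large, and let $b\ge L$. We cancel the low moments of $\mathbf 1\{t>b\}$ by a small correction on $[-\sqrt k,\sqrt k]$. With $P_j$ the Legendre polynomials, put
$$
q_b(t)=\frac{\mathbf 1\{|t|\le\sqrt k\}}{\sqrt k\,\varphi(t)}\sum_{j<k}\big(j+\tfrac12\big)P_j\big(t/\sqrt k\big)\int_b^\infty P_j\big(z/\sqrt k\big)\varphi(z)\,dz .
$$
By the reproducing property of the Legendre kernel, the function $m_b=\mathbf 1\{t>b\}-q_b$ is orthogonal under $\varphi$ to all polynomials of degree less than $k$.

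We have $|P_j|\le1$ on $[-1,1]$, and $|P_j(y)|\le(2y)^k\le2^ke^{ky^2/4}$ for $y\ge1$ and $j<k$. Therefore
$$
|q_b|\le2k^{3/2}2^ke^{k/2}e^{-b^2/4}\le\tfrac14e^{-b^2/8},\qquad\|m_b\|\le e^{-b^2/8}.
$$

Now put
$$
r_0=\tfrac12\operatorname{sign}(s)\,\mathbf 1\{|s|\ge L\},\qquad
g=-\operatorname{sign}(s)\,m_{|s|}\big(-t\operatorname{sign}(s)\big)\,\mathbf 1\{|s|\ge L\}.
$$
Property (i) holds because $\mathbf E\|g(X_1,\cdot)\|\le\theta\int_L^\infty e^{-b^2/8}db\le\theta$.

For $|s|\ge L$, the product $r_uf_{w_u}$ equals $\frac12$ where $f_{w_u}\ne\operatorname{sign}(s)$, and lies in $[\frac14,\frac34]$ elsewhere. For $|s|<L$ it vanishes. This proves (iii) and $|r_u|\le1$. Together with Lemma A.1(b), it also gives
$$
\Delta\ge\tfrac14P(W,|X_1|\ge L\theta)\ge cD\exp\big(-Ck\min\{1,\theta^2/D^2\}\big).
$$
Both bounds in (ii) follow when $c_0$ and $c_1$ are small enough. ∎
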